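# A HAHN–BANACH PROOF OF THE NONLINEAR COMPLEMENTARITY THEOREM IN REFLEXIVE BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bazaraa, Goode and Nashed proved that the complementarity problem for a bounded, hemicontinuous, α-monotone operator on a closed convex cone in a reflexive real Banach space has exactly one solution. A short proof is given, in which the solution comes from applying the Hahn–Banach theorem to one explicit sublinear functional. No fixed point theorem, compactness argument or approximating problem is used, and the operator need not be bounded.

**1. Introduction and statement of the result.** Throughout, $B$ is a reflexive real Banach space, $B^*$ is its dual, and $\langle x,u\rangle$ is the pairing of $x\in B$ with $u\in B^*$. We fix a closed convex cone $C\subset B$ with vertex $0$ and write
$$C^*=\{w\in B^*:\langle y,w\rangle\le 0\text{ for all }y\in C\}$$
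for its polar. An operator $T:C\to B^*$ is *α-monotone* if
$$\langle x-y,Tx-Ty\rangle\ \ge\ \|x-y\|\,\alpha(\|x-y\|)\qquad(x,y\in C),$$
where $\alpha:[0,\infty)\to[0,\infty)$ is strictly increasing, vanishes at $0$ and tends to infinity. It is *monotone* if the left side is always nonnegative. It is *hemicontinuous* if its restriction to each line segment in $C$ is continuous into the weak\* topology of $B^*$.

This note gives a direct proof of the following theorem of Bazaraa, Goode and Nashed [1]. Their statement also assumes that $T$ is bounded.

THEOREM. *If $T:C\to B^*$ is hemicontinuous and α-monotone, then exactly one point $x_0$ satisfies*
$$x_0\in C,\qquad -Tx_0\in C^*,\qquad \langle x_0,Tx_0\rangle=0. \tag{1}$$

The case of a continuous, strongly monotone map on the nonnegative orthant of $R^n$ is due to Karamardian [8]. The proof in [1] uses results of Mosco [12] to solve a variational inequality on each intersection of $C$ with a ball, and then compares the solutions. Luna [10] weakened the hypotheses by means of a theorem of Rockafellar. The Theorem as stated above also follows quickly from the existence theorem for monotone variational inequalities (Browder [3, Theorem 1]; see also Hartman and Stampacchia [7]), so the omission of boundedness is not new. Each of these Banach space arguments leaves the main difficulty to the existence theorem it quotes.

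We instead construct $x_0$ as a linear functional on $B^*$. For $u\in B^*$ put
$$p(u)=\inf_{x\in C,\ s>0}\ \ \sup_{y\in C}\ \big\{\langle y,u\rangle+\langle x-sy,\,Ty\rangle\big\}. \tag{2}$$
Three substitutions in (2) give all the estimates required, and they show that any linear functional below $p$ solves (1). The functional $p$ is built from Fitzpatrick's function [6], and the last step of the proof is Minty's device [11]. Remarks 1 and 2 in §3 describe the closest earlier arguments.

**2. Proof of the Theorem.** The only results quoted are the two standard forms of the Hahn–Banach theorem, extension and separation (see [13, Theorems 3.2 and 3.4]). We use them as follows.

LEMMA 1. (a) *A real-valued sublinear functional on a real vector space dominates some linear functional. The latter can be chosen to agree with it at any one prescribed point.*

(b) *If $x\in B$ and $\langle x,w\rangle\le0$ for all $w\in C^*$, then $x\in C$.*

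LEMMA 2. *If $T$ is α-monotone, then $p$ is real-valued and sublinear, and there is a constant $M$ such that*
$$p(u+w)\le M\qquad(\|u\|\le1,\ w\in C^*), \tag{3}$$
$$p(Tz)\le\langle z,Tz\rangle\qquad(z\in C). \tag{4}$$

PROOF. Choose $r$ with $\alpha(r)\ge 1+\|T0\|$ and put $M=r(1+\|T0\|)$. For $y\in C$, α-monotonicity at the pair $y,0$ gives
$$\|y\|-\langle y,Ty\rangle\ \le\ \|y\|\big(1+\|T0\|-\alpha(\|y\|)\big)\ \le\ M, \tag{5}$$
since the middle term is nonpositive when $\|y\|\ge r$. Taking $x=0$, $s=1$ in (2) now yields (3). Taking $x=z$, $s=1$ yields (4), because
$$\langle y,Tz\rangle+\langle z-y,Ty\rangle=\langle z,Tz\rangle-\langle z-y,Tz-Ty\rangle\le\langle z,Tz\rangle .$$
Taking $y=x/s$ shows that $p(0)\ge0$.

The expression in braces in (2) is linear in $(u,x,s)$, and the set $C\times(0,\infty)$ is closed under addition and multiplication by positive scalars. Hence $p(\lambda u)=\lambda p(u)$ for $\lambda>0$, so that $p<+\infty$ by (3), and $p(u+u')\le p(u)+p(u')$. Finally, $0\le p(0)\le p(u)+p(-u)$ excludes the value $-\infty$. ∎

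PROOF OF THE THEOREM. Uniqueness is shown as in [1]. If $x_0$ and $x_1$ both satisfy (1), then
$$\langle x_0-x_1,Tx_0-Tx_1\rangle=-\langle x_0,Tx_1\rangle-\langle x_1,Tx_0\rangle\le0,$$
and α-monotonicity forces $x_0=x_1$.

For existence, Lemmas 1(a) and 2 provide a linear functional $\ell\le p$ on $B^*$. By (3), $\ell$ is bounded above on the unit ball, so by reflexivity $\ell=\langle x_0,\cdot\,\rangle$ for some $x_0\in B$. By (3) again, $\ell$ is bounded above on the cone $C^*$, and is therefore nonpositive there. Thus $x_0\in C$ by Lemma 1(b). From (4) we obtain
$$\langle z-x_0,Tz\rangle\ge0\qquad(z\in C). \tag{6}$$

Let $v\in C$ or $v=-x_0$. In either case the segment from $x_0$ to $x_0+v$ lies in $C$. Put $z=x_0+tv$ in (6), where $0<t\le1$, divide by $t$, and let $t\to0$. Hemicontinuity gives $\langle v,Tx_0\rangle\ge0$. The choices $v\in C$ show that $-Tx_0\in C^*$, and the choices $v=\pm x_0$ show that $\langle x_0,Tx_0\rangle=0$. ∎

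**3. Remarks.**

REMARK 1. The classical proofs of the existence theorem in [3] and [7] have two stages. One first solves finite dimensional problems, and then passes to the whole space by weak compactness. The first stage can be handled by Brouwer's theorem, by the Knaster–Kuratowski–Mazurkiewicz lemma as in Dugundji and Granas [5], or by elementary means as in Crouzeix [4]. The proof in §2 has neither stage, and it does not truncate the cone.

The idea of treating monotone operators by the Hahn–Banach theorem is not new. It is the theme of Simons's book [14], and Liu [9] applies the Mazur–Orlicz theorem to monotone variational inequalities. That theorem requires an inequality to be checked for all finite convex combinations of the data. In §2 no such combinations occur: monotonicity is applied to one pair of points at a time, and the lower bound for $p$ is the substitution $y=x/s$.

REMARK 2. The Fitzpatrick function [6] of $T$ is
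$$\varphi(x,u)=\sup_{y\in C}\{\langle y,u\rangle+\langle x-y,Ty\rangle\},$$
and $p(u)$ is the infimum of $s\,\varphi(x,u/s)$ over $x\in C$ and $s>0$. Inequality (4) reflects Fitzpatrick's observation that $\varphi$ agrees with the pairing on the graph of a monotone operator.

The arguments closest to ours are those of Simons and Zălinescu [15] and Borwein [2]. They obtain surjectivity theorems for maximal monotone operators by applying Fenchel duality or the sandwich theorem on $B\times B^*$ to $\varphi$ and an auxiliary function built from the norms. Reaching (1) by that route takes further steps: one forms a maximal monotone operator from $T$ and the normal cone of $C$, solves an equation perturbed by the duality map, and removes the perturbation. The simplification offered here is to minimize $\varphi$ over $x\in C$ before applying the Hahn–Banach theorem, which makes all of these steps unnecessary. I have not found the Theorem proved in this way elsewhere.

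The proof also gives a formula for the solution. Under the hypotheses of the Theorem, every linear functional below $p$ solves (1), so there is only one such functional. By the second assertion of Lemma 1(a), it follows that
$$\langle x_0,u\rangle=p(u)\qquad\text{for all }u\in B^*.$$

REMARK 3. For existence, α-monotonicity was used only through monotonicity and an upper bound for $\|y\|-\langle y,Ty\rangle$ on $C$. Reflexivity was used once, to place $\ell$ in $B$, and it cannot be omitted.

To see this, take for $B$ the continuous functions on $[0,1]$ that vanish at $0$, with the supremum norm. Let $C$ be the cone of nondecreasing functions in $B$, and define
$$\langle h,Tx\rangle=\int_0^1h\,d(x^2)-h(1).$$
Then $\|Tx\|\le\|x\|^2+1$, and $T$ is polynomial along segments, so it is bounded and hemicontinuous. For $x,y\in C$ put $f=x-y$ and $g=x+y$. Since $|df|\le dg$ and $f(0)=0$, integration by parts gives
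$$\langle f,Tx-Ty\rangle=\tfrac12f(1)^2g(1)+\tfrac12\int_0^1f^2\,dg\ \ge\ \tfrac12\int_0^1f^2\,|df|\ \ge\ \tfrac16\|f\|^3 .$$
Thus $T$ is α-monotone with $\alpha(r)=r^2/6$. However, the functions $h_n(t)=t^n$ lie in $C$, and $\langle h_n,Tx\rangle\to-1$ for each $x\in C$ because $d(x^2)$ has no atom at $1$. Hence $-Tx$ never belongs to $C^*$.
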